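# ON TRIANGLE INCIDENCES FOR INTERPOLATING SADDLE SURFACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Azevedo and Simpson showed that, for a convex quadratic function, the maximum error of linear interpolation on a given planar vertex set is minimized by a Delaunay triangulation in a transformed plane. The same problem is treated here for indefinite quadratic functions. For any $N$ vertices, not all collinear, a triangulation with at most twice the optimal error is constructed in $O(N^5)$ arithmetic operations. Unless P = NP, no polynomial-time algorithm guarantees a smaller constant: for each fixed indefinite quadratic with rational coefficients and each $0<\varepsilon\le1$, attaining the factor $2-\varepsilon$ is NP-hard.

**Key words.** optimal triangulation, saddle surface, linear interpolation, approximation algorithm

**AMS subject classifications.** 65D05, 68U05, 68Q17

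## 1. Introduction

Let $S$ be a set of $N$ points in the plane, not all collinear, and let $f$ be a quadratic function with Hessian $H$. A triangulation $\mathcal T$ of the convex hull of $S$, with vertex set $S$, determines a piecewise linear interpolant of $f$. We write $E(\mathcal T)$ for its maximum error and $E_{\rm opt}$ for the least value of $E(\mathcal T)$. D'Azevedo and Simpson [7] proved that, if $H$ is definite, $E_{\rm opt}$ is attained by a Delaunay triangulation in coordinates that make $H$ a multiple of the identity. We remove the hypothesis of definiteness and determine the best guarantee that a polynomial-time algorithm can then give.

The convex theory has been extended to higher dimensions by Rajan [16], and to $L_p$ errors by Rippa [17] and by Chen and Xu [5]. For saddles, the work of Pottmann et al. [15], Atariah, Rote, and Wintraecken [2], and Burlacu, Hager, and Hildebrand [4] concerns meshes whose vertices may be placed freely.

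The closest work with prescribed vertices is that of Desnoguès and Devillers [8], who study local optimality in the $L_2$ norm. The Delaunay decompositions of Danciger, Maloni, and Schlenker [6] allow indefinite forms but require vertices in spacelike position. Edelsbrunner and Tan [10] minimize the longest edge in any norm, but the edge cost for a saddle does not come from a norm. For arbitrary data measured at reference points, Arutyunova et al. [1] show that no approximation factor is attainable unless P = NP. We know of no earlier global guarantee or hardness result for a saddle with prescribed vertices.

In § 2 we express the error in terms of rectangles. In § 3 we prove the main result, that a triangulation with $E(\mathcal T)\le 2E_{\rm opt}$ can be found in polynomial time. In § 4 we show that improving the constant is NP-hard.

**1.1. Example 1.** A natural adaptation of [7] replaces the eigenvalues of $H$ by their absolute values. For $f=xy$ this gives the ordinary Delaunay triangulation. Let $S$ consist of the integer points on the boundary of $[0,n]^2$, with $n$ even. The inscribed circle is empty, so midpoints of adjacent sides are joined by Delaunay edges. By (2.1) below, the error on these edges is $n^2/16$. Triangulating each horizontal strip of height 1 gives error at most $n/4$. This adaptation therefore has no bounded ratio.

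**1.2. Example 2.** For $f=xy$, both triangulations of the corners of the unit square have error $1/4$. If the midpoint of any one side is added and joined to the two opposite corners, the error falls to $1/8$. The lower bound in § 4 is built on this configuration.

## 2. Error expressions for a saddle

Assume that $H$ is indefinite, and let $Q$ be the quadratic part of $f$. The interpolation error has no extremum inside a triangle, and its largest absolute value on an edge $pq$ is $|Q(q-p)|/4$; see [15], [2]. After a linear change of variables, $Q=xy$.

All rectangles below are closed and parallel to the axes. The *box* $\Box(K)$ of a set $K$ is the smallest rectangle containing it. The *weight* of a segment $e$ is the area $|\Box(e)|$. Thus

$$E(\mathcal T)=\tfrac14\max\{|\Box(e)| : e \text{ an edge of }\mathcal T\}. \tag{2.1}$$

Scaling or reflecting the axes multiplies all weights by a common factor.

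Fix $t>0$. A segment is *heavy* if its weight exceeds $2t$, and *light* otherwise. A rectangle $B$ is *critical* if its area is $2t(1+\mu)$ with $0<\mu<1/3$. Its *band* is the closed vertical strip that remains when a margin of $\mu$ times its width is removed on each side. Points of $B$ in the band are *central*. A segment *straddles* the band if its ends lie strictly on opposite sides of it.

The next two lemmas are proved in Appendix A.

**LEMMA 1.** *If the sides of a triangle $\Delta$ have weight at most $t$, then $|\Box(\Delta)|<8t/3$. If also $|\Box(\Delta)|>2t$, then $\Box(\Delta)$ is critical, and after scaling and reflecting the axes the vertices are*

$$a=(0,0),\qquad c=(1,\eta),\qquad d=(\xi,1), \tag{2.2}$$

*where $0<\xi,\eta<1/2$ and $d$ is central.*

**LEMMA 2.** *Let $B$ and $B'$ be critical rectangles with central points $w$ and $w'$, respectively.*

(a) *A heavy segment in $B$ straddles the band of $B$.*

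(b) *If the $x$-range of $B\cap B'$ contains those of both bands, then the interiors of the bands meet.*

(c) *If $pq\subset B$ is light, then every segment in the triangle $wpq$ is light.*

(d) *Let $pq\subset B\cap B'$ be heavy, and let $z,z'$ be its points with the same abscissas as $w,w'$. Then every segment in the convex hull of $w,w',z,z',q$ is light.*

## 3. Triangulation by empty rectangles

Our construction uses empty rectangles in place of empty circles. Edges and triangles inscribed in empty rectangles are the ingredients of Guéritaud's construction of veering triangulations [11]. Lemma 3 below is a planar version of the sections of those triangulations studied by Minsky and Taylor [14].

**THEOREM 1.** *For every quadratic $f$ with indefinite Hessian and every set $S$ of $N$ points, not all collinear, a triangulation with $E(\mathcal T)\le2E_{\rm opt}$ can be computed in $O(N^5)$ arithmetic operations.*

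We may assume that no two points of $S$ share an abscissa or an ordinate. Indeed, for small $\epsilon>0$ the map $(x,y)\mapsto(x+\epsilon y,\ y+\epsilon x)$ achieves this and preserves all triangulations. All our tests are signs of polynomials of bounded degree in $\epsilon$, so $\epsilon$ can be treated as infinitesimal. The final inequality then passes to the limit. Collinear triples are allowed. A *hull edge* joins consecutive points of $S$ on the boundary of the convex hull.

### 3.1. A lower bound and an initial incidence

We begin with an elimination rule of the kind used for minimum weight triangulation by Dickerson, Keil, and Montague [9]. Given $t$, list the nondegenerate triangles that have vertices in $S$, contain no other point of $S$, and have sides of weight at most $t$. Repeatedly delete a triangle if one of its sides is neither a hull edge nor a side of a listed triangle on the opposite side. Call the remaining triangles *survivors*.

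The set of survivors increases with $t$. For $t=4E_{\rm opt}$ it includes all triangles of an optimal triangulation. From now on, $t$ is the least value for which a survivor exists. Then

$$t\le4E_{\rm opt}, \tag{3.1}$$

and it suffices to find a triangulation with no heavy edge.

Every hull edge is a side of a survivor, and hence has weight at most $t$. To see this, walk from inside a survivor to the hull edge along a line avoiding $S$. Whenever the walk leaves a survivor before reaching its goal, it enters another.

A rectangle, possibly unbounded, is *empty* if its interior misses $S$. It is *spanned* if some survivor meets both its top and its bottom side. In particular, a vertically unbounded rectangle is not spanned. Convexity of the survivors gives the following rule.

**(M)** *A spanned rectangle remains spanned if its $x$-range is enlarged and its $y$-range is reduced.*

A segment or triangle $K$ with vertices in $S$ is *free* if $\Box(K)$ is empty. Let $\operatorname{tall}(K)$ and $\operatorname{wide}(K)$ be the largest empty rectangles obtained by extending $\Box(K)$ vertically and horizontally, respectively. If $\operatorname{wide}(K)$ is unbounded, a hull edge crosses it from bottom to top, so it is spanned.

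We call a free $K$ *selected* if $\operatorname{wide}(K)$ is spanned and $\operatorname{tall}(K)$ is not. By (M), the sides of a selected triangle are selected.

For a segment $ab$ with $a$ to the lower left of $b$, the *upper quadrant* is $\{x<x_b,\ y>y_a\}$. Lower quadrants, and the quadrants of segments of negative slope, are defined by reflection.

**LEMMA 3.** *The selected segments extend to a triangulation $\mathcal T_0$ in which every triangle with a heavy side is selected. If the upper quadrant of a selected segment meets $S$, the triangle above that segment is selected and has its third vertex in the quadrant. The same holds for lower quadrants.*

*Proof of Lemma 3.* Suppose that selected segments $g$ and $h$ cross. Neither box contains an endpoint of the other segment, so the boxes either overlap at a corner or form a cross. In a corner overlap, the same segment is higher at both ends of the common $x$-range, and there is no crossing. Thus $g$, say, has the larger $x$-range and the smaller $y$-range. The ends of $g$ confine $\operatorname{wide}(h)$ to the $x$-range of $g$. The ends of $h$ confine $\operatorname{tall}(g)$ to the $y$-range of $h$. By (M), $\operatorname{tall}(g)$ is spanned, a contradiction. Hence some triangulation $\mathcal T_0$ contains all selected segments.

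Let $g=ab$ be selected, with $a$ to the lower left of $b$, and suppose that its upper quadrant meets $S$. Consider the free triangles $abu$ for which $u$ is in this quadrant and $\operatorname{tall}(abu)$ is not spanned. At least one exists. If $\operatorname{tall}(g)$ is bounded above, take $u$ on its top side, so that $\operatorname{tall}(abu)=\operatorname{tall}(g)$. Otherwise take the rightmost point of $S$ in the quadrant, so that $\operatorname{tall}(abu)$ is unbounded.

Let $\tau=abu$ be the widest of these triangles. We show that $\operatorname{wide}(\tau)$ is spanned. If $y_u<y_b$, it equals $\operatorname{wide}(g)$. If $y_u>y_b$, it is either unbounded or has a point $u'\in S$ on its left side. In the last case $abu'$ is a wider free triangle with $\operatorname{tall}(abu')=\operatorname{wide}(\tau)$, and this rectangle is spanned by the choice of $\tau$. Hence $\tau$ is selected. Its sides are then selected, so it belongs to $\mathcal T_0$.

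Next consider the free segments of positive slope whose upper quadrants miss $S$. They are exactly the segments joining consecutive members of the set of points that have no other point to their upper left. All are selected, since both of their extensions are unbounded. They form a rising chain through all points of $S$ on the upper left part of the hull boundary. The region between this chain and a hull edge lies in the box of that edge, so it contains no heavy segment. Reflection gives three more such chains.

Every bounded face of the graph of selected segments and hull edges borders a selected segment. It is therefore a selected triangle or lies in one of the regions just described. ∎

**LEMMA 4.** *The box of a selected triangle lies in the box of a survivor.*

*Proof of Lemma 4.* Let $\tau$ be selected. After reflection, $\Box(\tau)=[l,r]\times[\beta,\gamma]$, with one vertex $a=(l,\beta)$, a second vertex $c$ on the right side, and the third on the top side. Thus $\operatorname{wide}(\tau)$ extends the box only to the left, and $\operatorname{tall}(\tau)$ extends it only downward.

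Any spanned empty rectangle $Z\supseteq\Box(\tau)$ is spanned by a survivor that meets its right side. For suppose that a spanning survivor misses this side. Over the $y$-range of $Z$, its right boundary is part of a single edge, since $Z$ is empty and no edge is vertical. This is not a hull edge, because $c$ lies to its right. A survivor on its other side also spans $Z$ and lies farther right. Repeating this step proves the assertion.

Apply this to $\operatorname{wide}(\tau)$. If the resulting survivor reaches $x\le l$, its box contains $\Box(\tau)$. Otherwise it spans $\Box(\tau)$, and we let $\beta'\le\beta$ be least such that $Z=[l,r]\times[\beta',\gamma]$ is spanned. Since $\operatorname{tall}(\tau)$ is not spanned, it extends strictly below $Z$. In particular, $Z$ is empty.

Take a survivor $\Delta$ that spans $Z$ and meets its right side, and suppose that $\Delta$ lies in $x>l$. Over the $y$-range of $Z$, its left boundary is part of a single edge $h$. This is not a hull edge, because $a$ lies to its left. The point of $h$ at height $\beta'$ has abscissa in $(l,r]$, so it is not in $S$. A survivor on the left of $h$ therefore contains slightly lower points with abscissas in $(l,r)$. It also contains the point of $h$ at height $\gamma$, contrary to the choice of $\beta'$. Hence $\Delta$ reaches $x\le l$, and $\Box(\tau)\subseteq\Box(\Delta)$. ∎

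### 3.2. Removal of the heavy edges

Lemmas 1, 3, and 4 already bound all weights in $\mathcal T_0$ by $8t/3$. To reach $2t$, we use the central vertex supplied by Lemma 1.

A *column* in a critical rectangle $B$ is a sequence of one or more distinct triangles of a triangulation, all contained in $B$, with two properties:

- The first triangle has a central vertex, the *apex*, whose opposite side straddles the band.
- Consecutive triangles share a side that straddles the band.

Every vertical line in the band passes through these triangles in order. The column *descends* if the apex is at its upper end, and *ascends* otherwise. We shall maintain the following condition.

**(C)** *Every triangle with a heavy side is the last triangle of a column.*

Suppose that $\tau$ has a heavy side. To verify (C) for $\tau$, it suffices to find a vertical segment from a central vertex of some $B$ to the interior of $\tau$ that passes only through triangles contained in $B$. Indeed, follow this segment backward from $\tau$ to the first triangle with a central vertex. All sides crossed straddle the band. If $\tau$ itself has a central vertex, it is a column by Lemma 2(a).

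**LEMMA 5.** *The triangulation $\mathcal T_0$ satisfies* (C).

*Proof of Lemma 5.* Let $\tau$ have a heavy side $e$. By Lemmas 3 and 4, $\tau\subset B=\Box(\Delta)$ for a survivor $\Delta$. Normalize $\Delta$ as in (2.2); selection is invariant under scaling and reflection of the axes.

Consider a selected segment $g$ that crosses $x=\xi$ below $d$, whose lower end has $y\ge0$ and whose upper end has $y>\eta$. The edge $e$ is such a segment, since it straddles the band and has height greater than $3/4$.

As $g$ is free, $d$ lies above $\Box(g)$, and $\operatorname{tall}(g)$ lies in $y\le1$. If $g$ extended into $x<0$, the point $a$ would confine $\operatorname{tall}(g)$ to $0\le y\le1$, and the side $ad$ would span it. If $g$ extended into $x>1$, the point $c$ would confine it to $\eta\le y\le1$, and $cd$ would span it. Both are impossible, so $g\subset B$.

Since $d$ is in the upper quadrant of $g$, the triangle above $g$ is selected, and its third vertex $u$ is higher than the lower end of $g$. Unless $u=d$, a second side $g'$ of this triangle crosses $x=\xi$ below $d$. Either $g'$ contains the upper end of $g$, or $u$ lies in the $x$-range of $g$ and hence above $\Box(g)$. Thus $g'$ satisfies the conditions imposed on $g$. By induction, all triangles along $x=\xi$ between $e$ and $d$ lie in $B$, as does $\tau$. ∎

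Fix one rectangle $B$ from this proof for each triangle of $\mathcal T_0$ with a heavy side. Henceforth columns are taken only in these $O(N)$ rectangles.

**LEMMA 6.** *A triangulation that satisfies* (C) *and has a heavy edge can be changed into one that satisfies* (C) *and has fewer heavy edges.*

As in edge insertion [3], the change consists of retriangulating a strip of triangles.

*Proof of Lemma 6.* In a strip, call the sides shared by consecutive triangles *inner* and the others *outer*. We use two kinds of strips, called *blocks*:

- a column with a heavy inner edge and only light outer edges;
- a descending column on top of an ascending column, with the two last triangles sharing a heavy edge.

In the second kind, no outer edge straddles the band of its column, so all outer edges are again light. By Lemma 2(b), a vertical line passes through both columns.

A block exists. By (C) and Lemma 2(a), a triangle has at most two heavy sides, and if it has two, it lies above one and below the other. The relation "above" among the triangles of a planar triangulation is acyclic. Hence there is a strip $\tau_0,\dots,\tau_k$, with $k\ge1$ and listed from the top, whose inner edges are heavy and whose outer edges are light. Choose a column ending at each $\tau_i$. If the column of $\tau_k$ descends, or that of $\tau_0$ ascends, it is a block. Otherwise, for some $i$, the column of $\tau_{i-1}$ descends and that of $\tau_i$ ascends, and these two form a block.

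Choose a block $\Pi$ with the fewest triangles. Regard it as the polygon obtained by gluing its triangles along the inner edges only. We use standard properties of shortest paths in such a polygon; see [12]. They are unique and bend only at vertices. Paths from a common source do not cross. Each lies in the convex hull of any path in the polygon with the same ends.

In each column of $\Pi$, draw the shortest paths from its apex $w$ to all its vertices. Let the vertical line through $w$ leave the column at a point $z$ of the side $pq$. The paths to $p$ and $q$ lie in the triangles $wzp$ and $wzq$. They divide the column into a middle part, contained in $wpq$, and two side parts. Each side part lies in the critical rectangle and on one side of the line $wz$. By Lemma 2(a), it contains no heavy segment.

*Case 1.* Suppose that $\Pi$ is of the first kind. Then $pq$ is light, and by Lemma 2(c) the middle part contains no heavy segment.

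*Case 2.* Suppose that $\Pi$ is of the second kind, with apexes $w,w'$ and corresponding points $z,z'$ on the common edge $pq$. Erase $pq$ and draw the shortest path from $w$ to $w'$, which lies in the convex hull of $w,z,z',w'$. It divides the union of the middle parts into two pieces. One lies in the convex hull of $w,w',z,z',p$, and the other in that of $w,w',z,z',q$. By Lemma 2(d), neither contains a heavy segment.

In both cases, discard the old inner edges and complete the drawn paths arbitrarily to a triangulation of $\Pi$ using all its vertices. Every edge of this triangulation is light, so the number of heavy edges decreases.

It remains to verify (C). A triangle $\tau$ that still has a heavy side lies outside $\Pi$. Let $K$ be its old column, with rectangle $B^*$ and apex $w^*$. Let $\sigma$ be a vertical segment from $w^*$ to the interior of $\tau$. We show that $\sigma$ still passes only through triangles contained in $B^*$. This is clear if $K$ contains none of the old triangles of $\Pi$, or all of them.

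Otherwise, follow $K$ backward from $\tau$. It first enters $\Pi$ through an outer edge $h$ of an old triangle $\rho$. Whenever two columns share a triangle, Lemma 2(b) gives a vertical line in both bands. Consequently $\rho$ is an end triangle of $\Pi$, and $K$ continues along $\Pi$ until one of the two ends. By our assumption, $K$ ends first.

The common triangles thus form a column $K_0$ in $B^*$, running from $w^*$ to $\rho$. Its outer edges are light, since $h$ is light and the others do not straddle the band. As $K_0$ is smaller than $\Pi$, it has no heavy edge at all. The edge $g$ separating $K_0$ from the rest of $\Pi$ has $w^*$ as an endpoint.

If $\rho$ were not the first triangle of a column of $\Pi$, then $\Pi$ would be of the first kind, and deleting $K_0$ would leave a smaller block. Hence $h=wv$, where $w$ is the apex of a column of $\Pi$. Since $K_0$ has no heavy edge, it lies in this column, and $g$ straddles the band of this column.

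Say that $v$ is to the left of $w$. Since $h$ straddles the band of $B^*$, the point $w^*$ is also to the left of $w$. Thus $v$ and $w^*$ lie on the same boundary chain of the column. The shortest path from $w$ to $w^*$, which we have drawn, cuts off a part of $K_0$ with $h$ on its boundary. The portion of $\sigma$ in $\Pi$ is a shortest path from $w^*$ to $h$ containing no other vertex. It therefore meets the drawn path only at $w^*$ and stays in the part cut off. All new triangles through which it passes lie in $K_0\subset B^*$. ∎

*Proof of Theorem 1.* Start from $\mathcal T_0$ and apply Lemma 6 until no heavy edge remains. By (2.1) and (3.1), the resulting error is at most $t/2\le2E_{\rm opt}$.

The empty triangles can be listed in $O(N^4)$ operations. With a counter for each side of each segment, one elimination takes $O(N^3)$ operations, and $t$ is found by binary search among the weights. Testing $O(N^2)$ segments against $O(N^3)$ survivors yields the selected segments in $O(N^5)$ operations. The fixed rectangles are found in $O(N^4)$ operations.

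A column is determined by its rectangle, last triangle, and direction. Thus there are $O(N^2)$ columns, and a smallest block can be found and retriangulated in $O(N^3)$ operations. There are $O(N)$ such steps. ∎

## 4. Optimality of the factor 2

**THEOREM 2.** *Fix a quadratic $f$ with rational coefficients and indefinite Hessian, and fix $0<\varepsilon\le1$. Given a set $S$ of rational points, it is NP-hard to find a triangulation with $E(\mathcal T)\le(2-\varepsilon)E_{\rm opt}$. For $f=xy$ this holds even for integer coordinates bounded by a polynomial in $N$.*

We use Lichtenstein's theorem [13] that satisfiability is NP-complete for formulas with at most three literals per clause and a planar variable-clause incidence graph. We may assume that the variables in a clause are distinct.

Replace a clause $a\vee b\vee c$ of three positive literals by $(a\vee b\vee\neg u)\wedge(u\vee c)$, with $u$ new. Treat three negative literals dually. Then pad the clauses with new *fixed* variables, each occurring once and having a prescribed value that makes its literal false. Keeping the graph planar, we can give every clause four literals whose signs alternate around its vertex. Satisfiability will mean satisfiability with the prescribed values.

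We lay out the formula on a grid of square *cells*, of polynomial size, with the following properties.

(i) Each clause occupies one cell, and each variable a set of cells connected through their sides. These sets are disjoint.

(ii) The upper and lower neighbors of a clause cell belong to its two negated variables. The left and right neighbors belong to the other two.

(iii) A variable fixed to true has 64 consecutive cells in some row. Any other variable has at most 6 consecutive cells in each row. The same holds vertically, with false in place of true.

To obtain this layout, replace each variable vertex by a tree of maximum degree 3. A plane graph of maximum degree 4 has an orthogonal grid drawing of polynomial size with the same embedding, computable in polynomial time [18]. Apply the map $(i,j)\mapsto100(i-j,\ i+j)$ to such a drawing. Replace each resulting diagonal by the cells along it, connecting consecutive cells through either of their two common neighbors.

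At a clause, the four connecting cells can be chosen all clockwise or all counterclockwise, and one of these choices gives (ii). So far no variable has more than 5 consecutive cells in either direction. Each fixed variable is a leaf, and there is room to attach its 64 cells there. This gives (iii).

Let $\delta=128$, and let $s$ be a sufficiently large multiple of 8. Give the cells integer corners and side $L=s^2/16$. At the center of each clause cell place a square *room* of side $s$. In local coordinates the room is $[0,s]^2$ and the cell is $[-m,s+m]^2$, where $m=(L-s)/2$. Surround the room by four *slits*:

$$[0,s+m]\times[-\delta,0],\qquad [s,s+\delta]\times[0,s+m],$$
$$[-m,s]\times[s,s+\delta],\qquad [-\delta,0]\times[-m,s].$$

Each slit has area greater than $\delta L/2=4s^2$ and opens into one neighboring cell. The *region* of a variable is the union of its cells and the slits opening into them.

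Take all integer points of a square containing the layout. Delete those interior to the region of any one variable, and all points of each closed room except its four corners. The remaining points form $S$.

**LEMMA 7.** *If the formula is satisfiable, $S$ has a triangulation with all weights at most $s(s+\delta)/2$.*

*Proof of Lemma 7.* Fix a satisfying assignment. For a false variable, detach from each of its vertical slits the $\delta\times s$ piece alongside the room. Cut the rest of its region into maximal horizontal strips of height 1. By (iii), these have length at most $8L=s^2/2$. Treat true variables in the same way with the axes exchanged. Cut everything outside the regions and rooms into unit squares.

All these rectangles have corners in $S$ and area at most $s^2/2$. Each clause has a true literal, so a detached piece lies alongside its room. Merge one such piece with the room. Up to rotation, the result is $[-\delta,s]\times[0,s]$. Join $(-\delta,s/2)\in S$ to $(s,0)$ and $(s,s)$. The middle triangle contains no further point of $S$, and its sides have weight at most $s(s+\delta)/2$. The other two triangles have boxes of exactly this area.

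Triangulate these two triangles and all remaining rectangles, using every point of $S$ on their boundaries. The triangulations agree along common boundaries and satisfy the bound. ∎

**LEMMA 8.** *If $S$ has a triangulation with all weights less than $(s-6\delta)^2$, the formula is satisfiable.*

*Proof of Lemma 8.* By Lemma 1, every triangle has a box of area less than $3s^2$. A *test rectangle* is a rectangle of area greater than $3s^2$ in the interior of a region. Call it *horizontal* if an edge meets its left and right sides, and *vertical* if an edge meets its top and bottom sides.

A test rectangle cannot have both types. The two edges would meet at a point not in $S$, so they would coincide, and their weight would exceed $3s^2$.

It has at least one type. A triangle containing its center must miss one of its sides, say the right side. As the rectangle contains no vertex, a single edge of that triangle cuts off the whole right side. The open half-plane beyond this edge contains both right corners but not the center, so it contains neither left corner. The edge therefore meets the top and bottom sides.

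Both types are closed conditions, so the type is constant under continuous deformation of a test rectangle. A test rectangle can be slid from a slit into the adjacent cell, enlarged there, and moved from cell to cell. Thus all test rectangles in the slits and cells of one variable have the same type. Declare the variable true if this type is vertical, and false otherwise.

For a variable fixed to true, such a rectangle can be stretched to width greater than $3s^2$, since $64L=4s^2$. Every triangle has height at least 1 and hence width less than $3s^2$. This rectangle is therefore vertical. In the same way, variables fixed to false receive their prescribed value.

Suppose that a clause is false. By (ii), every test rectangle in each of its four slits is crossed in the direction of the slit. There are finitely many edges, so each slit contains a piece of an edge joining its two ends. Let $o$ be the center of the room, and let $z$ be a vertex of a triangle containing $o$. The segment $oz$ cannot cross a slit from one long side to the other away from its ends, since it would meet the relative interior of that edge transversally.

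We claim that $z$ is within $3\delta$ of a corner of the room in the maximum norm. By rotation, assume $|x_z-s/2|\le s/2-y_z$. Unless $z$ is a corner, $y_z<0$. The ray from $o$ through $z$ meets $y=-\delta$ at an abscissa $x^*\in[-\delta,s+\delta]$.

*Case 1.* Suppose that $x^*>0$. Since $z$ is not interior to the bottom slit, $oz$ crosses that slit. This is impossible.

*Case 2.* Suppose that $x^*\le0$. The ray meets $x=0$ at a height in $[-\delta,0]$ and has slope at most 2. It has therefore crossed the left slit by the time it reaches height $-3\delta$. The point $z$ comes earlier, so it is within $3\delta$ of $(0,0)$.

This proves the claim for all three vertices. Since the triangle contains $o$, two of them are near opposite corners. The edge joining them has weight at least $(s-6\delta)^2$, a contradiction. ∎

*Proof of Theorem 2.* Choose $s$, depending only on $\varepsilon$, so large that

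$$(s-6\delta)^2-1>(2-\varepsilon)\bigl(s(s+\delta)/2+1\bigr). \tag{4.1}$$

The set $S$ is then constructed in polynomial time. For $f=xy$, Lemmas 7 and 8 show that a triangulation within the factor $2-\varepsilon$ decides satisfiability.

For general $f$, take a real linear map $A$ with $Q(Au)=u_1u_2$. Approximate it by an invertible rational map $A'$ such that $|Q(A'u)-u_1u_2|<1$ for every difference $u$ of points of $S$. This requires $O(\log N)$ digits. The triangulations of $A'S$ correspond to those of $S$, and (4.1) allows for the change in weights. ∎

**COROLLARY.** *Assume* P ≠ NP*, and fix a bivariate quadratic with rational coefficients. The least constant $C\ge1$ for which a polynomial-time algorithm guarantees $E(\mathcal T)\le CE_{\rm opt}$ on all rational vertex sets is $1$ if $\det H\ge0$, and $2$ if $\det H<0$.*

*Proof.* The case $\det H>0$ is the theorem of [7], applied to $f$ or $-f$. If $\det H=0$, choose the sign so that $H$ is positive semidefinite, and apply that theorem to $H+\epsilon I$ with $\epsilon$ infinitesimal. The error is continuous in $H$, so the result is optimal for $H$. The case $\det H<0$ follows from Theorems 1 and 2, the arithmetic of Theorem 1 being carried out exactly in the field $\mathbb Q(\sqrt{-\det H})$. ∎

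## Appendix A. Derivation of the rectangle estimates

*Proof of Lemma 1.* Some vertex of $\Delta$ is a corner of its box. If a side of $\Delta$ is a diagonal of the box, then $|\Box(\Delta)|\le t$. Otherwise the vertices can be normalized as in (2.2). With $\theta=t/|\Box(\Delta)|$, computed before scaling, we have

$$\xi\le\theta,\qquad\eta\le\theta,\qquad(1-\xi)(1-\eta)\le\theta.$$

If $\theta\le3/8$, the last product is at least $25/64>3/8$. Hence $\theta>3/8$.

If also $\theta<1/2$, the box is critical with $\mu=(1-2\theta)/(2\theta)$, and

$$1-\mu>\frac12>\xi\ge1-\frac{\theta}{1-\theta}=\frac{1-2\theta}{1-\theta}\ge\mu.$$

The same bounds hold for $\eta$. ∎

*Proof of Lemma 2.* For (a) and (c), scale $B$ to the unit square. A segment is then heavy if its weight exceeds $1/(1+\mu)$.

(a) A heavy segment has width greater than $1/(1+\mu)\ge1-\mu$, so it straddles the band.

(b) Otherwise each band would lie within a margin of the other rectangle. A margin is narrower than the band of its rectangle, since $\mu<1-2\mu$. Each band would thus be narrower than the other.

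(c) Among the segments of a given direction in a triangle, a longest one joins a vertex to the opposite side. By (a), segments from $w$ are light. If the assertion fails, we may therefore suppose that $pz$ is heavy for some $z$ on $wq$. Reflect so that $X=x_z-x_p$ and $Y=y_z-y_p$ are positive. When $z$ moves in the direction $z-w$, the derivative of $XY$ is

$$\begin{aligned}(x_z-x_w)Y+(y_z-y_w)X&\ge(X-1+\mu)Y+(Y-1)X\\&\ge(1+\mu)XY-1>0.\end{aligned}$$

Here we used $X+Y\le1+XY$ and $Y\ge XY$. The weight thus increases for as long as $pz$ is heavy. Moving $z$ to $q$ shows that $pq$ is heavy, a contradiction.

(d) Scale and reflect so that $\Box(pq)$ is the unit square and $x_q=1$. The threshold $2t$ becomes a number $\alpha\in(3/4,1)$. Put $\nu=1/\alpha-1$, and let $k(y)$ be the distance from $y$ to $[0,1]$.

The rectangle $B$ has width $X\ge1$ and height $Y\ge1+k(y_w)$. Its left side has abscissa at least $1-X$, and its margin has width $X(XY/\alpha-1)\ge XY/\alpha-1$. Therefore

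$$x_w\ge X(Y/\alpha-1)\ge\nu+k(y_w).$$

By symmetry $x_w\le1-\nu-k(y_w)$, and the same bounds hold for $w'$. It follows that $w,w',z,z',q$ all lie in the convex set

$$\nu+k(y)\le x\le1-k(y).$$

Take two points of this set, and let $\kappa$ be the sum of their values of $k$. The segment joining them has weight at most

$$(1-\nu-\kappa)(1+\kappa)\le1-\nu\le\alpha,$$

so it is light. ∎
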